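# When Joint Fitting Helps: The Risk of the Mondrian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the best worst-case risk of Mondrian kernel ridge regression with $N$ observations and any number $M\le N$ of trees. We assume uniform inputs on the unit cube in a fixed dimension $D$, Gaussian noise and a Hölder ball of any smoothness. We optimize over all non-random penalties and lifetimes $\lambda\ge1$. While the number of trees is the limiting resource, $M$ jointly fitted trees are worth $M^{D-1}$ times more data, whereas the same trees averaged in a Mondrian forest are worth $M^{D/2}$ times more. In this regime joint fitting therefore loses in dimension one, ties in dimension two, and wins from dimension three on. We also find how many trees are necessary and sufficient for the minimax rate.

## 1 INTRODUCTION

Random partitions of the input space can be turned into a predictor in two ways. A Mondrian forest [Lakshminarayanan et al., 2014] fits each partition separately and averages the results. The Mondrian kernel [Balog et al., 2016] treats all cell indicators as random features and fits one linear model. Balog et al. proved that these features approximate the Laplace kernel at the Monte Carlo rate $M^{-1/2}$, and showed how to tune the kernel width cheaply. In an experiment with 50 trees, the joint fit reached a lower test error than the forest, and did so with coarser partitions.

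How much can the joint fit gain? The error in the kernel does not answer this question, because tuning makes the kernel itself depend on $N$ and $M$. Fewer trees can be offset by deeper trees or by a different penalty, and a lower bound has to rule out all such trades at once. To our knowledge, existing guarantees for jointly fitted random trees fix the distribution of the trees and give only a sufficient number of them (Section 5).

We answer the question for uniform inputs, Gaussian noise and Hölder regression functions. Throughout, the hyperparameters are non-random, the kernel width is at most the side of the domain, and logarithmic factors are ignored. This paper contributes:

- lower bounds on the risk of the Mondrian kernel that hold for every penalty, including arbitrarily small ones (Section 3.1);
- hyperparameters that attain these bounds, giving the risk for every dimension, smoothness and $M\le N$ (Section 3.2); and
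- a comparison with the Mondrian forest, whose outcome reverses at $D=2$ (Section 4).

## 2 MONDRIAN REGRESSION

### 2.1 TERMINOLOGY

We observe $y_n=f(\mathbf x_n)+\zeta_n$ for $n=1,\dots,N$. The inputs $\mathbf x_n$ are uniform on $\mathcal X=[0,1]^D$, the $\zeta_n$ are standard normal, and all are independent. For $s>0$ let $q=\lceil s\rceil-1$. The *Hölder ball* $\mathcal F_s$ consists of the functions whose derivatives of orders $0,\dots,q$ are bounded by $1$ and whose derivatives of order $q$ are $(s-q)$-Hölder with constant $1$.

We write $\|\cdot\|$ for the $L^2(\mathcal X)$, Euclidean or operator norm, and $\ell=\log N$. Constants $c$ depend only on $D$ and $s$, and $N$ always exceeds such a constant. We write $A\lesssim B$ for $A\le cB$ and $A\lessapprox B$ for $A\le c\ell^cB$. The two-sided versions are $\asymp$ and $\approx$. We always assume $1\le M\le N$.

### 2.2 MONDRIAN PROCESS

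The Mondrian process [Roy and Teh, 2009] starts with the single cell $\mathcal X$. Each cell is cut across each of its sides at a rate equal to the length of that side, at a uniform position. Different cells evolve independently until the *lifetime* $\lambda$. We use three known facts [Mourtada et al., 2020, Section 4].

- **(F1)** The distances from a fixed point to the $2D$ faces of its cell are independent $\operatorname{Exp}(\lambda)$ variables, truncated at the boundary of $\mathcal X$.
- **(F2)** The expected number of cells is $(1+\lambda)^D$.
- **(F3)** The cuts crossing an axis-parallel segment form a Poisson process of rate $\lambda$.

### 2.3 TWO ESTIMATORS

Take $M$ independent Mondrian samples, independent of the data. Let $\phi(\mathbf x)\in\mathbb R^C$ list the indicators of all their cells, multiplied by $M^{-1/2}$. Then $k_M(\mathbf x,\mathbf x')=\phi(\mathbf x)^T\phi(\mathbf x')$ has mean $k_\infty(\mathbf x,\mathbf x')=e^{-\lambda\|\mathbf x-\mathbf x'\|_1}$. We study the two estimators compared by Balog et al. [2016, Section 6].

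The *Mondrian kernel estimator* is $\hat f=\hat{\mathbf w}^T\phi$, where $\delta>0$ and $\hat{\mathbf w}$ minimizes
$$\sum_{n=1}^N\big(y_n-\mathbf w^T\phi(\mathbf x_n)\big)^2+\delta^2\|\mathbf w\|^2 .$$
Cells without data receive weight zero, so keeping them changes nothing.

The *Mondrian forest*, without hierarchical smoothing, averages $M$ tree predictions. In a cell holding $n$ observations, a tree predicts the sum of their responses divided by $n+\gamma^2$. Here $\gamma\ge0$ and $0/0=0$.

For either estimator, the worst-case risk is
$$\mathcal E=\sup_{f\in\mathcal F_s}\mathbb E\|\hat f-f\|^2,$$
with the expectation over both data and partitions. Let $\mathcal R_{\rm ker}$ and $\mathcal R_{\rm for}$ be its infima over non-random lifetimes $\lambda\ge1$ and non-random penalties.

## 3 RISK OF THE MONDRIAN KERNEL

**Theorem 1.** *For every $D\ge1$, $s>0$ and $1\le M\le N$,*
$$\mathcal R_{\rm ker}\approx N^{-\frac{2s}{2s+D}}+N^{-\frac34}+\rho,\qquad
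\rho:=\begin{cases}(NM^{D-1})^{-\frac2{D+2}}&\text{if }M^3\le N,\\[2pt] (NM)^{-\frac12}&\text{if }M^3>N.\end{cases}$$

The first term is the minimax rate, which no estimator can improve [Stone, 1982]. The second comes from the boundary of the cube. The third is the price of using only $M$ trees.

### 3.1 LOWER BOUNDS

Put
$$R=\Big(\frac{N}{\lambda^D\delta^2}\Big)^{1/2},\qquad \bar R=\min\Big\{M,\Big(\frac N{\lambda^D}\Big)^{1/2}\Big\}.$$
Informally, $R$ counts the degrees of freedom that the penalty allows in a box of side $1/\lambda$.

**Proposition 1.** *Consider the Mondrian kernel estimator with $\lambda\ge1$ and $\delta>0$. If $\lambda^D\max\{1,\delta^2\}>2^{D+2}N$, then $\mathcal E\ge1/4$. Otherwise:*

*(a) $\mathcal E\gtrsim(1+\lambda M)^{-2}$;*

*(b) $\mathcal E\gtrapprox\lambda^D\min\{R,\bar R\}/N$;*

*(c) if $R\le\bar R/\ell^{4D+3}$, then $\mathcal E\gtrapprox\dfrac1{MR}+\dfrac1{\lambda R^3}$.*

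*Proof.* See Supplement A.3. ∎

Part (a) limits approximation and part (b) is the cost of noise. One might hope to escape both by growing deep trees and penalizing heavily. Part (c) prevents this: the random sizes of the cells put jumps into the fit, and a heavy penalty stops the weights from cancelling them.

*Proof of the lower bound in Theorem 1.* By the minimax bound, it suffices to show $\mathcal E\gtrapprox\rho+N^{-3/4}$. We may assume that (a)–(c) apply.

Suppose $R\le\bar R/\ell^{4D+3}$. Then
$$\mathcal E\gtrapprox\frac{\lambda^DR}N+\frac1{MR}+\frac1{\lambda R^3}.$$
The geometric mean of the first two terms is at least $(NM)^{-1/2}$. The second term is at least $M^{-2}$, which is at least $\rho$ when $M^3\le N$. The geometric mean of the first and third terms, with weights $3/4$ and $1/4$, is at least $N^{-3/4}$.

Suppose instead that $R>\bar R/\ell^{4D+3}$. Then
$$\mathcal E\gtrapprox(\lambda M)^{-2}+\min\big\{\lambda^DM/N,\ (\lambda^D/N)^{1/2}\big\}.$$
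If $M^3>N$, the minimum is at least $N^{-2/3}\ge\max\{\rho,N^{-3/4}\}$. If $M^3\le N$, set $\lambda_*=(N/M^3)^{1/(D+2)}\ge1$, so that
$$N^{-2/3}\le\rho=(\lambda_*M)^{-2}=\lambda_*^DM/N\le(\lambda_*^D/N)^{1/2}.$$
For $\lambda\le\lambda_*$ we have $(\lambda M)^{-2}\ge\rho$, and for $\lambda\ge\lambda_*$ the minimum is at least $\rho$. ∎

The proof of (a) works for all $\lambda>0$. Hence, when $M^3\le N$, Theorem 1 also holds without the restriction $\lambda\ge1$.

### 3.2 MATCHING HYPERPARAMETERS

The next proposition gives the upper bound in Theorem 1.

**Proposition 2.** *Let $\varepsilon^2$ be the largest of the three terms in Theorem 1. The Mondrian kernel estimator has $\mathcal E\lessapprox\varepsilon^2$ with the following choices.*

*(a) If $s\le D$ or $M^3\le N$, put $M_0=\min\{M,1/\varepsilon\}$ and take $\lambda^D=N\varepsilon^2/M_0$ and $\delta^2=\ell^2M_0$.*

*(b) Otherwise take $\lambda=1$ and choose $\delta$ so that $R=N\varepsilon^2/\ell^{2D+2}$.*

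*Proof.* See Supplement A.4. ∎

Part (a) uses the same trees twice. For smooth $f$, a forest-like average leaves a random residual of size $1/(\lambda\sqrt M)$. Although this residual is discontinuous, a second set of weights on the same cells removes all but about a $1/M$ fraction of its energy. The resulting error $1/(\lambda M)$ matches Proposition 1(a).

## 4 COMPARISON WITH MONDRIAN FOREST

### 4.1 RISK OF THE FOREST

**Proposition 3.** *For every $D\ge1$, $s>0$ and $1\le M\le N$,*
$$\mathcal R_{\rm for}\approx N^{-\frac{2s}{2s+D}}+N^{-\frac3{D+3}}+(NM^{D/2})^{-\frac2{D+2}}.$$

*Proof.* The upper bound is due to Mourtada et al. [2020, Theorems 2 and 3]. For $\gamma=0$, on the whole cube, they give
$$\mathcal E\lesssim\lambda^D/N+\lambda^{-2\min\{s,2\}}+\lambda^{-3}+1/(M\lambda^2).$$
Take $\lambda$ to be the largest of $N^{1/(2s+D)}$, $N^{1/(D+3)}$ and $(N/M)^{1/(D+2)}$. The lower bound is proved in Supplement A.5. ∎

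### 4.2 DISCUSSION

For $s\le1$ one tree is already optimal. Let $s>1$ and $M=\lceil N^a\rceil$ with $0<a\le1$. For small $a$ the last term dominates each risk. Compared with the single-tree rate $N^{-2/(D+2)}$, the kernel then multiplies the sample size by $M^{D-1}$, and the forest multiplies it by $M^{D/2}$. Up to logarithms, the two formulas give the following comparison.

- **$D=1$.** The forest is never worse, and the first $N^{1/3}$ trees bring the kernel no gain. For $s\ge3/2$ and $a=1/4$, the forest has risk $N^{-3/4}$ and the kernel has risk $N^{-2/3}$.
- **$D=2$.** The risks agree if $s\le3/2$ or $a\le1/5$. Otherwise the forest is held back by its boundary term and the kernel wins.
- **$D\ge3$.** The kernel is never worse. It is better by a power of $N$ unless the forest is already minimax.

The table gives the least exponent $a\in[0,1]$ at which each method attains the minimax rate up to logarithms.

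| Method | Smoothness | Least exponent $a$ |
|---|---|---|
| either | $s\le1$ | $0$ |
| kernel | $1<s\le D$ | $\frac{D}{D-1}\cdot\frac{s-1}{2s+D}$ |
| kernel | $D<s\le3D/2$ | $\frac{2s-D}{2s+D}$ |
| kernel | $s>3D/2$ | none |
| forest | $1<s\le3/2$ | $2\cdot\frac{s-1}{2s+D}$ |
| forest | $s>3/2$ | none |

For small $a$, the kernel attains its rate at lifetime $(N/M^3)^{1/(D+2)}$ and the forest at the longer lifetime $(N/M)^{1/(D+2)}$. Even at the tie $D=2$, the kernel thus uses about $M$ times fewer cells. This is consistent with the coarser partitions observed by Balog et al. [2016, Section 8.3].

## 5 RELATED WORK

Joint refitting of leaves was proposed by Ren et al. [2015]. The closest theoretical works are recent. McCartan and Huang [2026] show that, under regularity conditions, about $N^{1/3}$ random symmetric trees with a fixed depth distribution can suffice for risk about $N^{-2/3}$ on a mixed Sobolev class. This parallels the single point $s=D$, $M=N^{1/3}$ of our upper bound. Mahler [2026] proves, for a different tree model with $D\ge2$ and at least about $N^{2/3}$ trees, that a joint ridge fit has a better rate than averaging. His lower bounds concern the average. We bound the joint fit itself from below, cover every $M\le N$, and find a case where averaging has the better rate.

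For a fixed kernel, Bach [2017] and Rudi and Rosasco [2017] give sufficient numbers of random features in terms of leverage scores. We use their method in Lemma 2, and Proposition 2(b) follows the pattern of Rudi and Rosasco's analysis. Defilippis et al. [2024] obtain sharp risk formulas for random features under a concentration assumption on the eigenfunctions, which we do not make. Kapralov et al. [2020] show that spectral approximation by random binning needs about $N/\delta^2$ partitions on worst-case data. That bound concerns the kernel matrix at given hyperparameters, rather than the tuned risk.

The effect of finitely many trees on the bias of a forest was analysed by Arlot and Genuer [2014] and Mourtada et al. [2020]. Proposition 3 confirms that the latter's bound is tight. Our dyadic frequency decompositions are standard in hyperbolic cross approximation [Dũng et al., 2018], and Lemma 3 is a standard random-design argument [Hsu et al., 2014].

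## 6 CONCLUSION

For uniform inputs and Hölder targets, we found the polynomial order of the tuned risk of the Mondrian kernel for every $M\le N$. Whether joint fitting improves on averaging depends on the dimension. We have not determined the logarithmic factors or the dependence of constants on $D$. The lower bounds do not cover hyperparameters chosen from the data, or lifetimes below one when $M^3>N$.

---

# Supplementary material

## A Proofs

Throughout, $\lambda\ge1$ and
$$\mu=\delta^2/N,\qquad \mu_0=\ell^2/N,\qquad b=20\ell,\qquad L=\ell^{2D},\qquad R_\nu=(\lambda^D\nu)^{-1/2}.$$
Thus $R=R_\mu$. A level $\nu$ is *admissible* if $1/N\le\nu\le2^{D+2}\lambda^{-D}$. This implies $\lambda^D\lesssim N$ and $1\lesssim R_\nu\le\sqrt N$. An event is *negligible* if its probability is $O(N^{-10})$.

### A.1 Operators

Define $\Phi:\mathbb R^C\to L^2(\mathcal X)$ by $\Phi\mathbf w=\mathbf w^T\phi$. Put $\Sigma=\Phi^*\Phi$ and $\hat\Sigma=N^{-1}\sum_n\phi(\mathbf x_n)\phi(\mathbf x_n)^T$. The integral operator of $k_M$ is
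$$T_M=\Phi\Phi^*=\frac1M\sum_{m=1}^MT^{(m)},\qquad T^{(m)}u=\sum_{B\text{ cell of sample }m}\langle u,1_B\rangle1_B .$$
Its mean $T$ is the integral operator of $k_\infty$. Each of $\Sigma,\hat\Sigma,T^{(m)},T_M,T$ is positive semidefinite with trace one. The operators $\Sigma$ and $T_M$ have the same non-zero eigenvalues.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_\infty$ on $\mathcal X$. For $D=1$, integration by parts shows that its squared norm is
$$\tfrac12\big(p(0)^2+p(1)^2\big)+\tfrac1{2\lambda}\int_0^1(p'^2+\lambda^2p^2).$$
For $\lambda\ge1$, the first term is at most a constant times the second. Taking tensor products gives
$$\|p\|_{\mathcal H}^2\asymp\lambda^D\sum_{I\subseteq\{1,\dots,D\}}\lambda^{-2|I|}\|\partial_Ip\|^2,\qquad \partial_I=\prod_{d\in I}\partial_d.\tag{1}$$

The usual ridge identities read
$$\|g\|_\nu^2:=\nu\langle g,(T+\nu)^{-1}g\rangle=\min_{p\in\mathcal H}\big\{\|g-p\|^2+\nu\|p\|_{\mathcal H}^2\big\}\le\|g\|^2,\tag{2}$$
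$$\nu\langle g,(T_M+\nu)^{-1}g\rangle=\min_{\mathbf w}\big\{\|g-\Phi\mathbf w\|^2+\nu\|\mathbf w\|^2\big\}.\tag{3}$$

For $D=1$, the eigenfunctions $e_i$ of $T$, $i\ge1$, solve $-e_i''=\omega_i^2e_i$ with $e_i'(0)=\lambda e_i(0)$ and $e_i'(1)=-\lambda e_i(1)$. Here $\pi(i-1)<\omega_i<\pi i$, and the eigenvalue is $2\lambda/(\lambda^2+\omega_i^2)$. For general $D$, the eigenfunctions and eigenvalues are products of these.

For $\mathbf j\in\mathbb N_0^D$ write $|\mathbf j|=\sum_dj_d$. At most $(n+1)^{D-1}$ indices have $|\mathbf j|=n$. Splitting at $2^n=R_\nu$ therefore gives, for admissible $\nu$,
$$\sum_{\mathbf j}2^{-|\mathbf j|}\min\{1,4^{|\mathbf j|}/R_\nu^2\}\lesssim\ell^{D-1}/R_\nu.\tag{4}$$
Group the one-dimensional indices into $i\le2\lambda$ for $j=0$ and $2^j\lambda<i\le2^{j+1}\lambda$ for $j\ge1$. The product group $\mathbf j$ holds $\lesssim\lambda^D2^{|\mathbf j|}$ eigenvalues, each $\lesssim\lambda^{-D}4^{-|\mathbf j|}$. So (4) yields
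$$\operatorname{tr}\big(T(T+\nu)^{-1}\big)\lessapprox\lambda^DR_\nu.\tag{5}$$

### A.2 Three lemmas

Call a Mondrian sample *regular* if every side of every cell has length at most $b/\lambda$. The expected number of cells with a given property is the integral over $\mathbf x$ of $\mathbb E[1\{B(\mathbf x)\text{ has the property}\}/\operatorname{vol}B(\mathbf x)]$, where $B(\mathbf x)$ is the cell of $\mathbf x$. By (F1), this number is the same as for the grid formed by $D$ independent Poisson processes of rate $\lambda$. Consequently, if $\lambda^D\lesssim N$,
$$\mathbb P(\text{a given sample is not regular})\le D(1+\lambda)^De^{-b}\lesssim N^{-19}.\tag{6}$$

**Lemma 1.** *Let $\nu$ be admissible, and let $B_i\subseteq\mathcal X$ be finitely many disjoint axis-aligned boxes with sides at most $b/\lambda$. Then $g=\sum_ia_i1_{B_i}$ satisfies*
$$\|g\|_\nu^2\le\nu LR_\nu\sum_ia_i^2.$$

*Proof.* Extend $g$ by zero to $\mathbb R^D$. The Laplace kernel has Fourier transform $\kappa(\omega)=\prod_d2\lambda/(\lambda^2+\omega_d^2)$. In (2), take for $p$ the restriction to $\mathcal X$ of the function with transform $\hat g\kappa/(\kappa+\nu)$. Restriction increases neither norm, so
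$$\|g\|_\nu^2\le(2\pi)^{-D}\int|\hat g|^2\frac{\nu}{\kappa+\nu}.$$

Let $\Omega_{\mathbf j}$ be the set of frequencies with $|\omega_d|\le\lambda$ when $j_d=0$, and $2^{j_d-1}\lambda<|\omega_d|\le2^{j_d}\lambda$ when $j_d\ge1$. On this set $\nu/(\kappa+\nu)\le\min\{1,4^{|\mathbf j|}/R_\nu^2\}$.

Let $\Delta_{\mathbf j}$ be the product, over those $d$ with $j_d\ge1$, of the first differences with step $2^{-j_d}/\lambda$ in direction $d$. Its Fourier multiplier has modulus $\gtrsim1$ on $\Omega_{\mathbf j}$. The boxes are disjoint, so at most $2^D$ of the functions $\Delta_{\mathbf j}1_{B_i}$ are non-zero at any point. Also $\|\Delta_{\mathbf j}1_{B_i}\|_{L^2(\mathbb R^D)}^2\le(b/\lambda)^D2^{-|\mathbf j|}$. Hence
$$\int_{\Omega_{\mathbf j}}|\hat g|^2\lesssim\|\Delta_{\mathbf j}g\|_{L^2(\mathbb R^D)}^2\lesssim(b/\lambda)^D2^{-|\mathbf j|}\sum_ia_i^2 .$$
Summing with (4) and using $\lambda^{-D}/R_\nu=\nu R_\nu$ proves the claim with $c\ell^{2D-1}\le L$ in place of $L$. ∎

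We use the following consequence of Minsker [2017, Theorem 3.1 in the form (3.9), and Section 3.2]. Let $Z_1,\dots,Z_n$ be i.i.d. positive semidefinite Hilbert–Schmidt operators with $\|Z_i\|\le U$ and $\|\mathbb EZ_i\|\le1$. If $n\ge40U$, then
$$\mathbb P\Big(\Big\|\frac1n\sum_iZ_i-\mathbb EZ_1\Big\|>\frac14\Big)\le14\operatorname{tr}(\mathbb EZ_1)\,e^{-n/(40U)}.\tag{7}$$

**Lemma 2.**

*(a) If $\nu$ is admissible and $M\ge\ell^2LR_\nu$, then $\frac12(T+\nu)\preceq T_M+\nu\preceq2(T+\nu)$ outside a negligible event.*

*(b) If $\nu\ge\mu_0$, then $\frac12(\Sigma+\nu)\preceq\hat\Sigma+\nu\preceq2(\Sigma+\nu)$ outside a negligible event.*

*(c) If $\nu$ is admissible and $u$ is non-random with $\|u\|\lesssim N$, then*
$$\mathbb E\|(T_M-T)u\|_\nu^2\le\nu LR_\nu\langle u,Tu\rangle/M+O(N^{-10}).$$

*Proof.* (a) Let $J=(T+\nu)^{-1/2}$. Put $Z_m=JT^{(m)}J$ if sample $m$ is regular, and $Z_m=0$ otherwise. For a regular sample, Lemma 1 says that the map $(a_B)\mapsto J\sum_Ba_B1_B$ has squared norm at most $LR_\nu$. Thus $\|Z_m\|\le LR_\nu$. Moreover $\mathbb EZ_m\preceq JTJ$, which has norm at most $1$ and trace at most $N$. By (6), $\|\mathbb EZ_m-JTJ\|\lesssim N^{-18}$, and all samples are regular outside a negligible event. Now apply (7).

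(b) Condition on the partitions. Apply (7) to the outer products of the vectors $(\Sigma+\nu)^{-1/2}\phi(\mathbf x_n)$, with $U=1/\nu$.

(c) By independence, the left side is at most $\mathbb E\|T^{(1)}u\|_\nu^2/M$. For a regular sample, Lemma 1 gives $\|T^{(1)}u\|_\nu^2\le\nu LR_\nu\langle u,T^{(1)}u\rangle$. Otherwise use $\|T^{(1)}u\|_\nu\le\|u\|$ and (6). ∎

The residual of the fit to infinitely many observations, at the same $\mu$, is $r=\mu(T_M+\mu)^{-1}f$. Set
$$u=(T+\mu)^{-1}f,\qquad\xi=(T_M-T)u,\qquad v=(T_M+\mu)^{-1}\xi .$$
Since $f=(T_M+\mu)u-\xi$, we have
$$r=\mu u-\mu v=\mu u-\xi+T_Mv.\tag{8}$$

Suppose that $\mu$ is admissible, $M\ge\ell^2LR$, $\|f\|\lesssim1$ and $\|f\|_{\mathcal H}^2\lesssim\lambda^D$. On the event of Lemma 2(a), $\|\mu v\|^2\le\mu\langle\xi,(T_M+\mu)^{-1}\xi\rangle\le2\|\xi\|_\mu^2$. Always $\|r-\mu u\|\le2\|f\|$. Since $\langle u,Tu\rangle\le\|f\|_{\mathcal H}^2$, Lemma 2(c) gives
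$$\mathbb E\|r-\mu u\|^2\lessapprox\frac1{MR}.\tag{9}$$

Write the estimator as $\hat f=S\mathbf y$, where the linear map $S:\mathbb R^N\to L^2(\mathcal X)$ depends on the inputs and partitions. Let $f(\mathbf X)=(f(\mathbf x_n))_n$, and let $\bar f=Sf(\mathbf X)=\Phi\bar{\mathbf w}$ be the fit to noiseless responses. Then
$$\mathbb E\|\hat f-f\|^2=\mathbb E\|\bar f-f\|^2+\mathbb E\|S\|_{\rm HS}^2.\tag{10}$$
By linearity, $\mathcal E\gtrsim\mathbb E\|\bar f-f\|^2$ whenever $f\in c\mathcal F_s$.

**Lemma 3.** *If $\mu\ge\mu_0$ and $\|f\|_\infty\lesssim1$, then*
$$\mathbb E\|\bar f-f\|^2+N^{-9}\asymp\mathbb E\|r\|^2+N^{-9},$$
$$\mathbb E\|S\|_{\rm HS}^2\lesssim\frac1N\min\big\{\lambda^DM,\ \operatorname{tr}(T(T+\mu)^{-1})\big\}+N^{-9}.$$

*Proof.* Let $\mathbf w_\mu=(\Sigma+\mu)^{-1}\Phi^*f$. Then $\Phi\mathbf w_\mu=f-r$ and $\Phi^*r=\mu\mathbf w_\mu$, so
$$\bar{\mathbf w}-\mathbf w_\mu=(\hat\Sigma+\mu)^{-1}\mathbf z,\qquad\mathbf z=\frac1N\sum_nr(\mathbf x_n)\phi(\mathbf x_n)-\Phi^*r .$$
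Given the partitions, $\mathbf z$ is a centred average with second moment at most $\|r\|^2/N$. On the event of Lemma 2(b), $\|\Phi(\bar{\mathbf w}-\mathbf w_\mu)\|^2\le2\|\mathbf z\|^2/\mu$. Comparing each objective with its value at zero shows that $\|\bar{\mathbf w}\|^2$ and $\|\mathbf w_\mu\|^2$ are always $\lesssim1/\mu\le N$. Thus
$$\mathbb E\|\bar f-f+r\|^2\le2\ell^{-2}\,\mathbb E\|r\|^2+O(N^{-9}),$$
which proves the first claim.

Next, $\|S\|_{\rm HS}^2=N^{-1}\operatorname{tr}\big(\Sigma\hat\Sigma(\hat\Sigma+\mu)^{-2}\big)$. This is always at most $1$. On the same event it is at most $2N^{-1}\operatorname{tr}(\hat\Sigma(\hat\Sigma+\mu)^{-1})$. The last trace is at most $C$, which has mean $M(1+\lambda)^D$. Also, $A\mapsto\operatorname{tr}(A(A+\mu)^{-1})$ is concave. Jensen's inequality over the inputs, and then over the partitions, bounds the mean of the trace by $\operatorname{tr}(T(T+\mu)^{-1})$. ∎

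### A.3 Proof of Proposition 1

**The degenerate case.** Take $f=1$. Comparison with zero gives $\|\bar{\mathbf w}\|^2\le1/\mu$. The vector with weight $M^{-1/2}$ on every occupied cell, and zero elsewhere, interpolates the data and has squared norm at most $N$. So also $\|\bar{\mathbf w}\|^2\le N$. Since $\langle\bar f,1\rangle^2\le\|\bar{\mathbf w}\|^2\langle1,T_M1\rangle$,
$$\mathbb E\langle\bar f,1\rangle^2\le\min\{N,1/\mu\}(2/\lambda)^D .$$
If $\lambda^D\max\{1,\delta^2\}>2^{D+2}N$, this is at most $1/4$, and so $\mathcal E\ge(1-\mathbb E\langle\bar f,1\rangle)^2\ge1/4$.

From now on assume $\lambda^D\max\{1,\delta^2\}\le2^{D+2}N$. In particular, $\lambda^D\lesssim N$ and $R\gtrsim1$.

**Part (a).** Take $f(\mathbf x)=x_1$. On a line in direction 1, the function $\bar f$ is constant on each of $n$ intervals, where $\mathbb En=1+\lambda M$ by (F3). An interval of length $t$ contributes squared error at least $t^3/12$, so the line contributes at least $1/(12n^2)$. Apply Jensen's inequality and integrate over the lines.

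**Part (b).** Put $Q=\min\{R,\bar R\}$. We first show $\mathbb E\|S\|_{\rm HS}^2\gtrapprox\lambda^D/N$, which suffices when $Q\le\ell^3L$. With $K$ the Gram matrix of $k_M$, the dual form of ridge regression gives
$$\|S\|_{\rm HS}^2\ge(\|K\|+\delta^2)^{-2}\sum_n\|k_M(\cdot,\mathbf x_n)\|^2 .$$
The sum is at most $N$, and its mean is at least $N\iint k_\infty^2\gtrsim N/\lambda^D\gtrsim1$. When all samples are regular, $\|\Sigma\|\le(b/\lambda)^D$. So by (6) and Lemma 2(b), outside a negligible event,
$$\|K\|+\delta^2=N\|\hat\Sigma\|+\delta^2\le2N(b/\lambda)^D+2\ell^2+\delta^2\lessapprox N/\lambda^D.$$
The negligible event contributes $O(N^{-9})$ to the mean of the sum, and the claim follows.

Now let $Q>\ell^3L$, and define $\nu$ by $R_\nu=Q/(\ell^2L)>\ell$. Then $\nu\ge\max\{\mu,\mu_0\}$, and Lemma 2(a,b) apply at level $\nu$. Work on the intersection of their events.

For a small enough constant $c$, the eigenvalues of $T$ with indices $i_1\le c\lambda R_\nu$ and $i_2,\dots,i_D\le\lambda$ are at least $17\nu$. By Lemma 2(a) and the min–max principle, $\Sigma$ has $\gtrsim\lambda^DR_\nu$ eigenvalues that are at least $8\nu$. They give orthonormal functions $\psi=\Phi\mathbf w$ with $\|\mathbf w\|^2\le1/(8\nu)$.

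For each of these, $\psi-S\psi(\mathbf X)=\Phi\mathbf e$ with $\mathbf e=\mu(\hat\Sigma+\mu)^{-1}\mathbf w$. Since $\mu\le\nu$, we have $\mu^2(t+\nu)\le\nu(t+\mu)^2$ for all $t\ge0$. Therefore
$$\|\Phi\mathbf e\|^2\le2\mathbf e^T(\hat\Sigma+\nu)\mathbf e\le2\nu\|\mathbf w\|^2\le\tfrac14 .$$
It follows that $\langle S^*\psi,\psi(\mathbf X)\rangle\ge1/2$. As $\|\psi(\mathbf X)\|^2=N\mathbf w^T\hat\Sigma\mathbf w\le3N$, we get $\|S^*\psi\|^2\ge1/(12N)$. Summing over $\psi$ gives $\|S\|_{\rm HS}^2\gtrsim\lambda^DR_\nu/N\gtrapprox\lambda^DQ/N$.

**Part (c), first term.** Define $\nu<\mu$ by $R_\nu=\ell LR\gtrsim\ell$. The hypothesis says that $\ell^2LR_\nu\le\bar R$. Hence both levels are admissible, Lemma 2(a) applies at both, and $\mu\ge\mu_0$.

Fix a smooth function $\chi$ with compact support in the open cube and equal to $1$ on $[1/4,3/4]^D$. Take $u=\lambda^D\chi$ and $f=(T+\mu)u$. Then $f$ is $R^{-2}\chi$ plus the convolution of $\chi$ with a positive function of integral $2^D$. So $f\in c\mathcal F_s$, and $\langle u,Tu\rangle\lesssim\lambda^D$.

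Since $\mathbb E\xi=0$, equations (8) and (2) give
$$\mathbb E\|\xi\|_\nu^2\le\mathbb E\|\xi-\mu u\|_\nu^2\le2\,\mathbb E\|r\|^2+2\,\mathbb E\|T_Mv\|_\nu^2.\tag{11}$$
On the events of Lemma 2(a) at the two levels,
$$\|T_Mv\|_\nu^2\le2\nu\langle v,T_Mv\rangle\le2\nu\langle\xi,(T_M+\mu)^{-1}\xi\rangle\le4\frac\nu\mu\|\xi\|_\mu^2 .$$
Always $\|T_Mv\|\le\|\xi\|\lesssim N$. By Lemma 2(c),
$$\mathbb E\|T_Mv\|_\nu^2\lesssim\frac{\nu LR\lambda^D}M+N^{-8}\lesssim\frac1{\ell MR_\nu}.\tag{12}$$

We now show that the left side of (11) is of larger order. Let $g=T^{(1)}u$, $\eta=1/(\lambda R_\nu)$ and $\mathcal X_0=[3/8,5/8]^D$. Write $\mathbf x'$ for $\mathbf x$ shifted by $\eta$ in direction 1. For any $p\in\mathcal H$,
$$\int_{\mathcal X_0}\big(g(\mathbf x')-g(\mathbf x)\big)^2\,d\mathbf x\lesssim\|g-p\|^2+\eta^2\|\partial_1p\|^2\lesssim\|g-p\|^2+\nu\|p\|_{\mathcal H}^2,$$
by (1) and $\eta^2=\nu\lambda^{D-2}$. By (2), the integral is therefore $\lesssim\|g\|_\nu^2$.

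Fix $\mathbf x\in\mathcal X_0$, and let $B$ be its cell in the first sample at time $\lambda/2$. Consider the event that the upper face of $B$ in direction 1 is closer than $\eta$ to $\mathbf x$, while the other $2D-1$ faces are at distances in $[1/(16\lambda),1/(8\lambda)]$. By (F1), it has probability $\gtrsim\lambda\eta=1/R_\nu$. On this event $\mathbf x'\notin B$, $\chi=1$ on $B$, and every side of $B$ has length $\asymp1/\lambda$.

Condition on a partition at time $\lambda/2$ that belongs to this event. Different cells evolve independently, so $g(\mathbf x)$ and $g(\mathbf x')$ are independent. Each of the following has conditional probability $\gtrsim1$:

- $B$ is not cut again, in which case $g(\mathbf x)=\lambda^D\operatorname{vol}B\gtrsim1$;
- the next cut of $B$ occurs before time $\lambda$ and lies in the middle half of its first side, in which case $g(\mathbf x)\le\frac34\lambda^D\operatorname{vol}B$.

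So $g(\mathbf x)$ has conditional variance $\gtrsim1$, and $(g(\mathbf x')-g(\mathbf x))^2$ has conditional mean $\gtrsim1$. Integrating gives $\mathbb E\|g\|_\nu^2\gtrsim1/R_\nu$.

On the other hand, $\|\mathbb Eg\|_\nu^2=\|Tu\|_\nu^2\le\nu\langle u,Tu\rangle\lesssim R_\nu^{-2}$. As $R_\nu\gtrsim\ell$,
$$\mathbb E\|\xi\|_\nu^2=\frac{\mathbb E\|g\|_\nu^2-\|\mathbb Eg\|_\nu^2}M\gtrsim\frac1{MR_\nu}.$$
Together with (11) and (12), this gives $\mathbb E\|r\|^2\gtrsim1/(MR_\nu)\ge N^{-3/2}$. Lemma 3 then yields $\mathcal E\gtrapprox1/(MR)$.

**Part (c), second term.** Now take $f=1$ and $u=(T+\mu)^{-1}1$. By (9), Lemma 3 and the bound just proved, $\|\mu u\|^2\lessapprox\mathcal E$.

The one-dimensional eigenfunctions that are symmetric about $1/2$ are multiples of $\cos(\omega(x-\frac12))$, where $\omega\tan(\omega/2)=\lambda$. There is one root in each interval $(2\pi i,2\pi i+\pi)$, $i\ge0$. After normalization, the squared inner product of such an eigenfunction with $1$ is at least
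$$\frac{4\sin^2(\omega/2)}{\omega^2}=\frac{4\lambda^2}{\omega^2(\lambda^2+\omega^2)}.$$
For the first root this is at least $4/\pi^2$. Use the first root in directions $2,\dots,D$, and any root $\omega\ge\lambda R$ in direction 1. The resulting eigenvalues of $T$ are at most $2^D\mu$. Since $R\gtrsim1$,
$$\|\mu u\|^2\gtrsim\sum_{\omega\ge\lambda R}\frac{\lambda^2}{\omega^4}\gtrsim\frac1{\lambda R^3}.\qquad∎$$

### A.4 Proof of Proposition 2

Extend $f\in\mathcal F_s$ to a function on $\mathbb R^D$ with Hölder norm $\lesssim1$ and support in a fixed compact set. For $h\le1$, let $f_h$ be its smooth Fourier cutoff at frequency $1/h$. The standard smoothing estimates on $\mathbb R^D$ are
$$\|f-f_h\|_\infty\lesssim h^s,\qquad\|\partial_If_h\|_\infty\lesssim1+h^{s-|I|},\qquad\|f_h\|_{H^s}^2\lesssim\log(2/h),\tag{13}$$
where $H^s$ is the $L^2$ Sobolev space.

**Part (a).** If $s>D$ and $M^3\le N$, then $\varepsilon^2=\rho$, just as for $s=D$, and $\mathcal F_s\subseteq c\mathcal F_D$. So we may assume $s\le D$.

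Then $N^{-2/3}\le\varepsilon^2\le1$, which gives $N\varepsilon^2\ge1/\varepsilon\ge M_0$ and hence $\lambda\ge1$. Put $h=(N\varepsilon^2)^{-1/D}$. We have
$$(\lambda h)^{-D}=M_0,\qquad h^s\le\varepsilon,\qquad\frac1{\lambda M_0}\le\varepsilon,\qquad\mu=\frac{\ell^2\varepsilon^2}{\lambda^D}\ge\mu_0 .\tag{14}$$
The second relation restates $\varepsilon^2\ge N^{-2s/(2s+D)}$. The third is immediate if $M_0=1/\varepsilon$. Otherwise $M_0=M\le N^{1/3}$, and it restates $\varepsilon^2\ge\rho$.

By Lemma 3, and by (5) at the admissible level $\mu/\ell^2$, the noise term in (10) is $\lessapprox\lambda^DM_0/N=\varepsilon^2$. Since $\|r\|^2\le\mu\langle f,(T_M+\mu)^{-1}f\rangle$, Lemma 3 and (3) reduce the proof to finding weights $\mathbf w$, depending on the partitions, with
$$\mathbb E\big[\|f_h-\Phi\mathbf w\|^2+\mu\|\mathbf w\|^2\big]\lessapprox\varepsilon^2.\tag{15}$$
By (13) and (14),
$$V:=\sum_{I\ne\emptyset}\lambda^{-|I|}\|\partial_If_h\|_\infty\lesssim\frac1\lambda+h^sM_0\lesssim\varepsilon M_0 .$$

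*First set of weights.* Let $g_m(\mathbf x)$ be the value of $f_h$ at the lower corner of the cell of $\mathbf x$ in sample $m$. Then $M^{-1}\sum_mg_m=\Phi\mathbf w_1$, where every entry of $\mathbf w_1$ is $O(M^{-1/2})$. By (F2), $\mu\,\mathbb E\|\mathbf w_1\|^2\lesssim\mu\lambda^D\lessapprox\varepsilon^2$.

The residual $e=f_h-\Phi\mathbf w_1$ is bounded by a constant, and $\mathbb E\|e\|^2\lesssim V^2$ by (F1). This proves (15) when $M_0\le\ell^2L$.

*Second set of weights.* Let $M_0>\ell^2L$, and define $\nu$ by $R_\nu=M_0/(\ell^2L)$. Then $\nu\ge\mu$, the level $\nu$ is admissible, and Lemma 2(a) applies. On its event, (3) provides $\mathbf w_2$ with
$$\|e-\Phi\mathbf w_2\|^2+\mu\|\mathbf w_2\|^2\le2\|e\|_\nu^2 .$$
The operator inequality holds for all functions simultaneously, so it does not matter that $e$ depends on the partitions. Off the event, take $\mathbf w_2=0$. To prove (15) for $\mathbf w_1+\mathbf w_2$, it suffices to show $\mathbb E\|e\|_\nu^2\lessapprox\varepsilon^2$. With $G=\mathbb Eg_1$, independence gives
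$$\mathbb E\|e\|_\nu^2\le\|f_h-G\|_\nu^2+\frac1M\mathbb E\|f_h-g_1\|_\nu^2.\tag{16}$$

By (F1), $G(\mathbf x)=\mathbb Ef_h((\mathbf x-\mathbf Z/\lambda)_+)$, where $\mathbf Z$ has independent standard exponential coordinates. Hence $\|f_h-G\|_\infty\le V$ and $\|\partial_IG\|_\infty\le\|\partial_If_h\|_\infty$ on $\mathcal X$. By (1) and (2), the first term of (16) is $\lesssim\nu\lambda^DV^2=V^2/R_\nu^2\lessapprox\varepsilon^2$.

For the second term, suppose that the first sample is regular and has $C^{(1)}$ cells. On a cell with lower corner $\mathbf a$, the fundamental theorem of calculus in each coordinate gives
$$f_h(\mathbf x)-f_h(\mathbf a)=\sum_{I\ne\emptyset}\int_{[0,b/\lambda]^I}\partial_If_h(\mathbf a+\mathbf t)\,1\{x_d\ge a_d+t_d\text{ for all }d\in I\}\,d\mathbf t,$$
where $\mathbf t$ is zero outside $I$. For fixed $I$ and $\mathbf t$, the indicator selects a sub-box of each cell, and these sub-boxes are disjoint. Lemma 1 and Minkowski's inequality yield
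$$\|f_h-g_1\|_\nu\le b^DV\big(\nu LR_\nu C^{(1)}\big)^{1/2}.$$
By (F2) and (6), the second term of (16) is $\lessapprox V^2/(MR_\nu)+N^{-19}\lessapprox\varepsilon^2$. This proves (a).

**Part (b).** Here $\lambda=1$ and $\theta:=\min\{s/D,3/2\}>1$. Thus
$$\varepsilon^2=\max\big\{N^{-2\theta/(2\theta+1)},(NM)^{-1/2}\big\},\qquad N^{1/4}\le N\varepsilon^2\le N^{1/3}<M .$$
So $\mu=R^{-2}$ is admissible, $\mu\ge\mu_0$ and $M\ge\ell^2LR$. Also $\|f\|_{\mathcal H}\lesssim1$, because $s>D$. Lemma 3, (5) and (9) give
$$\mathbb E\|\hat f-f\|^2\lessapprox\|\mu(T+\mu)^{-1}f\|^2+\frac1{MR}+\frac RN .$$
The last two terms are $\lessapprox\varepsilon^2$, and so is $R^{-2\theta}$. It remains to show that the first term is $\lessapprox R^{-2\theta}$.

In one dimension, let $P_j$ project onto the normalized eigenfunctions $e_i$ with $2^j\le i<2^{j+1}$. These are uniformly bounded and have $\omega_i\asymp2^j$. By the boundary conditions, their derivatives at $0$ and $1$ are also uniformly bounded. The identity
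$$\omega_i^2\langle g,e_i\rangle=-\langle g'',e_i\rangle+[g'e_i-ge_i']_0^1$$
therefore gives $\|P_jg\|\lesssim4^{-j}\|g''\|+2^{-3j/2}\|g\|_{C^1}$ for smooth $g$.

Split a function $g$ of unit norm in $H^\theta(\mathbb R)$ at frequency $2^j$. The high part has $L^2$ norm at most $2^{-\theta j}$. The second derivative of the low part has $L^2$ norm at most $2^{(2-\theta)j}$. By Cauchy–Schwarz, the low part has $C^1$ norm $\lesssim(j+1)^{1/2}2^{(3/2-\theta)j}$. Hence $\|P_jg\|\lesssim(j+1)^{1/2}2^{-\theta j}$.

Take tensor products and use $\prod_d(1+\omega_d^2)^\theta\le(1+\|\omega\|^2)^{D\theta}$. This gives
$$\|P_{\mathbf j}g\|^2\lesssim(1+|\mathbf j|)^D4^{-\theta|\mathbf j|}\|g\|_{H^{D\theta}(\mathbb R^D)}^2 .$$
On the range of $P_{\mathbf j}$, the eigenvalues of $T$ are $\asymp4^{-|\mathbf j|}$. Apply the bound to $g=f_{1/N}$, using (13) and $D\theta\le s$:
$$\|\mu(T+\mu)^{-1}f\|^2\lessapprox N^{-2}+\sum_{\mathbf j}(1+|\mathbf j|)^D4^{-\theta|\mathbf j|}\min\{1,4^{|\mathbf j|}/R^2\}^2\lessapprox R^{-2\theta}.\qquad∎$$

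### A.5 Lower bound in Proposition 3

Here $\mathcal E$ is the risk of the forest with given $\lambda\ge1$ and $\gamma\ge0$. For $f=1$, the mean prediction at any point is at most $N(2/\lambda)^D/(1+\gamma^2)$, by (F1). If this is at most $1/2$, then $\mathcal E\ge1/4$. We may therefore assume
$$1+\gamma^2\lesssim N/\lambda^D.\tag{17}$$

*Noise.* Fix $\mathbf x$. With probability at least $1-2DMe^{-b}\ge1/2$, independently of the data, all its $M$ cells lie within sup-norm distance $b/\lambda$ of it. On this event, the prediction is a linear combination of the $n_0$ responses within that distance. Let $t$ be the sum of the coefficients. For $f=1$, the conditional squared error is at least $(1-t)^2+t^2/n_0\ge1/(1+n_0)$, and it equals $1$ if $n_0=0$. Since $\mathbb En_0\le N(2b/\lambda)^D$, Jensen's inequality and (17) give $\mathcal E\gtrapprox\lambda^D/N$.

*Approximation.* Let $Z_m(\mathbf x)$ be the prediction of tree $m$ at $\mathbf x$ when the responses are $x_{n,1}-x_1$, and let $\bar Z$ be the average over trees. Then $\bar Z(\mathbf x)$ is the noiseless error for the first coordinate function, minus $x_1$ times the noiseless error for $f=1$. Hence $\mathcal E\gtrsim\int\mathbb E\bar Z^2$. The $Z_m$ are i.i.d. given the inputs, so
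$$\mathbb E\bar Z^2\ge\max\big\{\mathbb EZ_1^2/M,\ (\mathbb EZ_1)^2\big\}.$$

Suppose the cell of $\mathbf x$ has volume $\tau$, and let $\bar x_1$ be the first coordinate of its centre. The conditional mean of $Z_1$ is $(\bar x_1-x_1)\beta$, where
$$1\ge\beta=\mathbb E\frac n{n+\gamma^2}=N\tau\,\mathbb E\frac1{1+n'+\gamma^2}\ge\frac{N\tau}{1+\gamma^2+N\tau},$$
with $n\sim\operatorname{Bin}(N,\tau)$ and $n'\sim\operatorname{Bin}(N-1,\tau)$.

Let $\mathbf x\in[0,1/2]^D$. By (F1), with probability $\gtrsim1$, all upper faces of its cell are at distances in $[1/(4\lambda),1/(2\lambda)]$ and the lower face in direction 1 is within $1/(8\lambda)$. On this event $\bar x_1-x_1\ge1/(16\lambda)$, and $\beta\gtrsim1$ by (17). Therefore $\mathbb EZ_1^2\gtrsim\lambda^{-2}$.

Since $\bar x_1-x_1\ge-x_1/2$ always, we also have $\mathbb EZ_1\ge c/\lambda-x_1/2$. Integrating over $[0,1/2]^D$, and over its slab $x_1\le c/\lambda$, gives $\mathcal E\gtrsim1/(M\lambda^2)+\lambda^{-3}$.

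Altogether,
$$\mathcal E\gtrapprox\frac{\lambda^D}N+\frac1{M\lambda^2}+\frac1{\lambda^3}\gtrsim(NM^{D/2})^{-\frac2{D+2}}+N^{-\frac3{D+3}},$$
by taking weighted geometric means of the first term with each of the others. The minimax bound supplies the remaining term. ∎
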